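\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[sort,compress]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Rm}{R^{\mathrm{meta}}_N}
\newcommand{\Mm}{M^{\mathrm{m}}}
\allowdisplaybreaks

\title{A Short Proof of the Meta-Regret Bound for\\ Online Control of Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the guarantee of Muthirayan, Kalathil and Khargonekar for meta-learning over $N$ linear control tasks, each of length $T$, with adversarial costs and disturbances. Their theorem bounds the average regret in terms of the diameter $D^{*}$ of a set containing the optimal parameters of the tasks, even when $D^{*}$ is unknown. We give a short, self-contained proof for the same algorithms and step sizes. Within a task, one inequality comparing two trajectories replaces the reduction to online optimization with memory. Across the tasks, no regret analysis is needed: it is enough that each initialization lies in the convex hull of the earlier optima. The resulting bound is also sharper. Its leading coefficient is $D^{*}/2$ in place of $D^{*}+\overline{D}/2$, where $\overline{D}^2$ is the variance of the optima, and it has no $\log N$ term.
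\end{abstract}

\section{Introduction}

A controller that faces a sequence of related tasks should profit from those it has already completed. Muthirayan, Kalathil and Khargonekar \cite{mkk} made this precise for linear systems with adversarial disturbances and convex costs. Their meta-learning online control (M-OC) algorithm runs the controller of \cite{agarwal} on each task, starting from the average of the parameters that were optimal for the earlier tasks. Their main result \cite[Theorem 3]{mkk} bounds the average regret by
\begin{equation}
\Big(\cO\Big(\frac{\log N}{D^{*}N}+\frac{D^2}{\epsilon N}\Big)+\frac{\overline{D}}{2}+D^{*}+o_T(1)\Big)\Gt\sqrt{T}.
\label{eq:original}
\end{equation}
Here $D$ bounds the diameter of the parameter domain, $\epsilon$ is an initial guess for $D^{*}$, and $\Gt$ is an explicit polylogarithmic factor. Without learning across the tasks, the coefficient of $\Gt\sqrt{T}$ is of order $D$.

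The proof in \cite{mkk} has two layers. The inner layer passes through loss functions with memory. It imports from \cite{agarwal} a truncation theorem, a policy approximation lemma, a coordinatewise Lipschitz bound and a gradient bound, which in turn rest on estimates for disturbance-to-state transfer matrices. The outer layer uses the logarithmic regret theorem for strongly convex losses and an auxiliary sequence of diameter estimates.

\textbf{Our contributions:} We prove \eqref{eq:original} without these tools, by two observations. First, the learner, the benchmark and the idealized controller all drive the same stable system, and they differ only in their offsets from a fixed feedback law. One estimate in terms of these offsets (Lemma \ref{lem:compare}) therefore does the work of all four imported results. Second, this estimate shows that the step size contributes only a vanishing fraction of the term $D^{*}$ that \eqref{eq:original} allots to it. The remainder pays for the crudest bound on the initialization error, namely $D^{*}$ itself, so the outer loop needs only a geometric series. The proof invokes no external regret bound. It also covers the case of known $D^{*}$ \cite[Theorem 2]{mkk}.

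The statements in \cite{mkk} leave three points implicit: a normalization of the parameter domain, a factor $\log T$ inside $\cO(\cdot)$, and an additive constant when $D^{*}$ is known. Each is already present in the original argument. We make them explicit, and the Appendix shows that none can be dropped.

\vspace{0.2cm}
\noindent\textbf{Related Works:}

\textit{Online Control:} The controller, and the parameter with which it imitates a linear policy, are from \cite{agarwal}. The use of slowly moving iterates goes back to \cite{anava}, and our gradient descent calculation is that of \cite{zinkevich}. See \cite{hazansingh} for a textbook account. The closest earlier simplification is \cite{kumar}, which avoids truncation by running a different algorithm on policies of unbounded length, with weighted norms on histories. Both \cite{kumar} and \cite{lin} compare the true cost directly with that of a frozen parameter, as we do, and \cite{xu} reduces control to learning with switching costs. These three works treat a single task and do not use the truncated costs through which $D^{*}$ is defined. Lemma \ref{lem:compare} is an incremental stability estimate in the sense of \cite{angeli}, and such estimates are used for regret analysis in \cite{boffi,lin}.

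\textit{Online Meta-Learning:} Initializing at the running mean and raising a diameter estimate geometrically are ideas of \cite{khodak}. That paper also notes that starting from the previous optimum loses only a constant factor. Our outer argument follows this remark, and shows that nothing is lost relative to \eqref{eq:original}.

\textbf{Notations:} Vectors carry the Euclidean norm and matrices the Frobenius norm, as in \cite{mkk}. The proofs are unchanged if the norms in Assumption \ref{ass:sys}, in strong stability and in \eqref{eq:domain} are all spectral, as in \cite{agarwal}. In our own bounds, $\cO(\cdot)$, $\Theta(\cdot)$ and $o_T(1)$ depend only on the dimensions and on the positive constants $G,\kappa,\kappa_B,\kappa_w,\gamma$ below.

\section{Problem Setting}

Task $i\in\{1,\dots,N\}$ is the control of the known system
\begin{equation}
x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}+w_{i,t},\quad 1\le t\le T,
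\label{eq:sys}
\end{equation}
with states in $\mathbb{R}^n$ and actions in $\mathbb{R}^m$. As in \cite{agarwal}, the initial state is zero. The cost function $c_{i,t}$ and the disturbance $w_{i,t}$ become known after $u_{i,t}$ is chosen.

Let $0<\gamma<1$ and $\rho=1-\gamma$. A gain $K$ is $(\kappa,\gamma)$-\textit{strongly stable} for $(A,B)$ if $A-BK=Q\Lambda Q^{-1}$ with $\norm{\Lambda}\le\rho$ and $\norm{K},\norm{Q},\norm{Q^{-1}}\le\kappa$. This forces $\kappa\ge1$ and
\begin{equation}
\norm{(A-BK)^j}\le\kappa^2\rho^j,\quad j\ge0.
\label{eq:decay}
\end{equation}
The \textbf{task regret} $R^i_T$ is the learner's cost $\sum_t c_{i,t}(x_{i,t},u_{i,t})$ minus the least cost of a $(\kappa,\gamma)$-strongly stable policy $u=-K^{\circ}x$ under the same disturbances. The \textbf{meta-regret} is $\Rm=\frac1N\sum_i R^i_T$. The assumptions are those of \cite{mkk}.

\begin{assumption}[System Model]
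\label{ass:sys}
For all $i$ and $t$, $\norm{A_i}\le\kappa_A$, $\norm{B_i}\le\kappa_B$ and $\norm{w_{i,t}}\le\kappa_w$.
\end{assumption}

\begin{assumption}[Cost Functions]
\label{ass:cost}
Each $c_{i,t}$ is convex. On the set $\norm{x},\norm{u}\le a$, it satisfies $|c_{i,t}|\le\beta a^2$ and $\norm{\nabla_xc_{i,t}},\norm{\nabla_uc_{i,t}}\le Ga$.
\end{assumption}

\section{Review: Online Control Algorithm}

We recall the online control (OC) algorithm of \cite{agarwal} in the form used in \cite{mkk}, omitting the task index. Fix a $(\kappa,\gamma)$-strongly stable gain $K$. Let $H=\lceil\log T/\log(1/\rho)\rceil$, so that $\rho^H\le1/T$. The parameters are block matrices $M=[M^{[1]},\dots,M^{[H]}]$ in the convex set
\begin{equation}
\cM=\{M:\norm{M^{[k]}}\le\kappa^3\kappa_B\rho^k,\ 1\le k\le H\}.
\label{eq:domain}
\end{equation}
With $d=\max\{m,n\}$, its diameter is at most
\[
2\sqrt{d}\,\kappa^3\kappa_B\rho/\sqrt{1-\rho^2}\le D:=\sqrt{d}\,\kappa^3\kappa_B/\gamma .
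\]

Set $w_s=0$ for $s\le0$, and stack $w_{t-1},\dots,w_{t-H}$ into a vector $\omega_t$. Given $M_1\in\cM$ and a step size $\eta>0$, the OC algorithm is
\begin{align*}
u_t&=-Kx_t+M_t\omega_t,\\
M_{t+1}&=\mathrm{Proj}_{\cM}\big(M_t-\eta\nabla g_t(M_t)\big).
\end{align*}
Here $g_t(M)$ is the cost at time $t$ of the \textit{idealized trajectory of $M$}, which starts from the zero state at time $t-H$ and applies $u_s=-Kx_s+M\omega_s$ for $t-H\le s\le t$. This trajectory is affine in $M$, so $g_t$ is convex.

The step sizes in \cite{mkk} are set through the constants
\begin{align*}
\widetilde{D}&=\frac{\kappa_w(\kappa^2+H\kappa_B^2\kappa^5)}{\gamma(1-\kappa^2\rho^{H+1})}+\frac{\kappa_B\kappa^3\kappa_w}{\gamma},\\
G_f&=G\widetilde{D}\kappa_wHd\,(2\kappa_B\kappa^3/\gamma+H),\\
L&=2G\widetilde{D}\kappa_w\kappa_B\kappa^3,\qquad \Gt^2=G_f(G_f/2+LH^2),
\end{align*}
where $T\ge2$ is such that $\kappa^2\rho^{H+1}<1$. We need only their orders: $\widetilde{D},L=\Theta(H)$, and hence $G_f,\Gt=\Theta(H^3)$.

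\begin{remark}[Size of the domain]
\label{rem:domain}
Since $\kappa_B$ is only an upper bound, we may and do choose it so that
\begin{equation}
\kappa_B\rho\ge2.
\label{eq:normal}
\end{equation}
This is used once, to place in $\cM$ the parameter $M^{\circ}$ that imitates the benchmark. The same membership underlies \cite[Lemma 1]{mkk}, and with too small a domain the regret can be linear in $T$ (Appendix, Example 1). Without \eqref{eq:normal}, our bounds hold against every benchmark whose $M^{\circ}$ lies in $\cM$.
\end{remark}

\section{Meta-learning Online Control Algorithm}

We now describe the two algorithms of \cite{mkk}. After task $i$, the learner computes a minimizer $M^\star_i$ of $\sum_t g_{i,t}$ over $\cM$. These minimizers lie in a set $\cM^{*}\subseteq\cM$ of diameter $D^{*}>0$, and $\overline{D}^2$ is their mean squared distance from their average. On task $i$, the OC algorithm is run from $\Mm_i\in\cM$ with step size $\eta_i$, where
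\begin{equation}
\Mm_{i+1}=\frac1i\sum_{j=1}^iM^\star_j,\qquad \eta_i=\frac{D_i}{\Gt\sqrt{T}}.
\label{eq:meta}
\end{equation}
The algorithms differ in their choices of $D_i$ and $\Mm_1$.

Our bounds involve three constants that do not depend on $T$,
\[
b=\frac{\kappa^3\max\{\kappa_B,2\}}{\gamma},\quad S=2b^2\kappa_w,\quad C=3bGS,
\]
and the quantities
\begin{equation}
\Gamma^2=C^2\kappa_w^2H(H+\tfrac12),\quad \theta=\frac{\Gamma^2}{\Gt^2}=\cO\Big(\frac{1}{\log^4T}\Big).
\label{eq:theta}
\end{equation}
The order of $\theta$ follows from $\Gamma=\Theta(H)$ and $\Gt=\Theta(H^3)$.

\subsection{Algorithm with the Knowledge of $D^{*}$}

The algorithm M-OC-1 takes $D_i=D^{*}$ and any $\Mm_1\in\cM$. In \cite{mkk} its outer update is written as the projection of $\Mm_i-\frac1i(\Mm_i-M^\star_i)$ onto $\cM$. By induction, this is the mean in \eqref{eq:meta}.

\begin{theorem}
\label{thm:known}
Under Assumptions \ref{ass:sys}--\ref{ass:cost} and \eqref{eq:normal}, M-OC-1 satisfies
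\[
\Rm\le\Big(\frac{D^2}{2D^{*}N}+\frac{D^{*}}{2}+\theta D^{*}\Big)\Gt\sqrt{T}+3CS.
\]
\end{theorem}

\begin{remark}[Comparison with the original bound]
By \eqref{eq:theta}, $\theta\le1/2$ for all but finitely many $T$. Since $D^{*}\le D$, it follows that for every $T$,
\[
\Rm\le\Big(\frac{D^2}{2D^{*}N}+D^{*}\Big)\Gt\sqrt{T}+\cO(1).
\]
This gives \cite[Theorem 2]{mkk}, whose coefficient is $\cO(\frac{\log N}{D^{*}N})+\overline{D}/2+D^{*}$. The additive term appears as $\widetilde{\cO}(1)$ in the last display of the proof in \cite{mkk}, but is omitted from the statement there. It cannot be removed (Appendix, Example 2).
\end{remark}

\subsection{Algorithm without the Knowledge of $D^{*}$}

The algorithm M-OC-2 has inputs $\epsilon>0$ and $\zeta>1$. It takes $\Mm_1=0$, $D_1=D_2=\epsilon$ and, for $i\ge2$,
\[
D_{i+1}=\begin{cases}\zeta D_i&\text{if }\norm{M^\star_i-\Mm_i}>D_i,\\ D_i&\text{otherwise.}\end{cases}
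\]
The following is the main result.

\begin{theorem}
\label{thm:unknown}
Under Assumptions \ref{ass:sys}--\ref{ass:cost} and \eqref{eq:normal}, with $\epsilon<D^{*}$ and $\zeta=1+1/\log T$, M-OC-2 satisfies
\[
\Rm\le\Big(\frac{(2+\log T)D^2}{2\epsilon N}+\frac{D^{*}}{2}+\theta\zeta D^{*}\Big)\Gt\sqrt{T}+3CS.
\]
In particular, by \eqref{eq:theta},
\begin{equation}
\Rm\le\Big(\frac{(2+\log T)D^2}{2\epsilon N}+\frac{D^{*}}{2}+o_T(1)\Big)\Gt\sqrt{T}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original bound]
The bound \eqref{eq:main} implies \eqref{eq:original}. Its first term is the $\cO(D^2/(\epsilon N))$ of \cite{mkk}, where a factor $1/(\zeta-1)=\log T$ from a geometric sum is absorbed into $\cO(\cdot)$. This factor is necessary for M-OC-2 (Appendix, Example 3).
\end{remark}

\section{Regret Analysis}

We begin with a single task and omit its index. The \textit{offset} of a trajectory of \eqref{eq:sys} at time $s$ is $v_s=u_s+Kx_s$. With $F=A-BK$, every trajectory obeys
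\begin{equation}
x_{s+1}=Fx_s+Bv_s+w_s,\qquad u_s=v_s-Kx_s.
\label{eq:offset}
\end{equation}
Fix $t\le T$. Call a trajectory \textit{admissible} if it starts from the zero state at some time no later than $t-H$ and all its offsets have norm at most $b\kappa_w$. All trajectories share the same disturbances. Those that start from zero at time $1$ are extended backwards by zeros.

\begin{lemma}
\label{lem:compare}
The states and actions of an admissible trajectory have norm at most $S$. If two admissible trajectories have $\norm{v_s-v'_s}\le\Delta$ for $t-H\le s\le t$, then
\[
|c_t(x_t,u_t)-c_t(x'_t,u'_t)|\le C\Big(\Delta+\frac{\norm{x_{t-H}-x'_{t-H}}}{T}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Unrolling \eqref{eq:offset} from the zero state and using \eqref{eq:decay},
\[
\kappa\norm{x_s}\le\frac{\kappa^3}{\gamma}(\kappa_Bb+1)\kappa_w\le(b^2+b)\kappa_w .
\]
Since $\kappa\ge1$ and $b\ge2$, both $\norm{x_s}$ and $\norm{u_s}$ are at most $(b^2+2b)\kappa_w\le S$.

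In the difference of two trajectories the disturbances cancel. With $e=x_{t-H}-x'_{t-H}$,
\[
x_t-x'_t=F^He+\sum_{j=1}^HF^{j-1}B(v_{t-j}-v'_{t-j}).
\]
By \eqref{eq:decay} and $\rho^H\le1/T$, we get $\kappa\norm{x_t-x'_t}\le b(\Delta+\norm{e}/T)$. Hence
\begin{align*}
\norm{x_t-x'_t}+\norm{u_t-u'_t}&\le2\kappa\norm{x_t-x'_t}+\Delta\\
&\le3b(\Delta+\norm{e}/T).
\end{align*}
The claim follows, because both partial gradients of $c_t$ have norm at most $GS$ on the convex set $\norm{x},\norm{u}\le S$.
\end{IEEEproof}

We apply this lemma three times, comparing an idealized trajectory with another one, with the learner, and with the benchmark.

\begin{lemma}
\label{lem:task}
For any $M_1\in\cM$ and $\eta>0$, the OC algorithm satisfies
\[
R_T\le\frac{\norm{M^\star-M_1}^2}{2\eta}+\eta\Gamma^2T+3CS.
\]
\end{lemma}

\begin{IEEEproof}
Note that $\norm{\omega_s}\le\kappa_w\sqrt{H}$, and put $\ell=C\kappa_w\sqrt{H}$. By \eqref{eq:domain}, $\norm{M\omega_s}<b\kappa_w$ for $M\in\cM$. So the learner's trajectory is admissible, as is the idealized trajectory of every $M$ in a neighborhood of $\cM$.

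\textit{(i) Two idealized trajectories.} Both vanish at time $t-H$, and their offsets differ by $(M-M')\omega_s$. Lemma \ref{lem:compare} gives $|g_t(M)-g_t(M')|\le\ell\norm{M-M'}$. Thus $\norm{\nabla g_t}\le\ell$ on $\cM$, and each update moves the parameter by at most $\eta\ell$.

\textit{(ii) The learner.} Set $M_s=M_1$ for $s\le0$. The learner's offsets differ from those of the idealized trajectory of $M_t$ by $(M_s-M_t)\omega_s$. For $t-H\le s\le t$ we have $\norm{M_s-M_t}\le H\eta\ell$ by (i), so Lemma \ref{lem:compare} gives
\begin{equation}
c_t(x_t,u_t)\le g_t(M_t)+H\eta\ell^2+CS/T.
\label{eq:learner}
\end{equation}

\textit{(iii) The benchmark.} The trajectory $(x^{\circ},u^{\circ})$ of a strongly stable gain $K^{\circ}$ has offsets
\[
(K-K^{\circ})x^{\circ}_s=\sum_{k\ge1}P_kw_{s-k},
\]
where $P_k=(K-K^{\circ})(A-BK^{\circ})^{k-1}$. By \eqref{eq:decay}, $\norm{P_k}\le2\kappa^3\rho^{k-1}$. So this trajectory is admissible, and $M^{\circ}=[P_1,\dots,P_H]$ lies in $\cM$ by \eqref{eq:normal}. The offsets differ from $M^{\circ}\omega_s$ by the terms with $k>H$, whose sum has norm at most $b\kappa_w\rho^H\le S/T$. Lemma \ref{lem:compare} gives
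\begin{equation}
g_t(M^{\circ})\le c_t(x^{\circ}_t,u^{\circ}_t)+2CS/T.
\label{eq:benchmark}
\end{equation}

Finally, $g_t$ is convex and the projection is nonexpansive, so
\begin{align*}
\norm{M_{t+1}-M^\star}^2\le{}&\norm{M_t-M^\star}^2+\eta^2\ell^2\\
&-2\eta\big(g_t(M_t)-g_t(M^\star)\big).
\end{align*}
Summing over $t$ and using $\sum_tg_t(M^\star)\le\sum_tg_t(M^{\circ})$,
\[
\sum_{t=1}^T\big(g_t(M_t)-g_t(M^{\circ})\big)\le\frac{\norm{M^\star-M_1}^2}{2\eta}+\frac{\eta\ell^2T}{2}.
\]
Add \eqref{eq:learner} and \eqref{eq:benchmark} for every $t$, and use $\Gamma^2=(H+\frac12)\ell^2$.
\end{IEEEproof}

We return to the sequence of tasks and write $\delta_i=\norm{M^\star_i-\Mm_i}$. With the step sizes \eqref{eq:meta}, Lemma \ref{lem:task} gives
\begin{equation}
\Rm\le\frac{\Gt\sqrt{T}}{N}\sum_{i=1}^N\Big(\frac{\delta_i^2}{2D_i}+\theta D_i\Big)+3CS.
\label{eq:sum}
\end{equation}
For $i\ge2$, $\Mm_i$ is an average of points within distance $D^{*}$ of $M^\star_i$. Therefore
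\begin{equation}
\delta_1\le D,\qquad \delta_i\le D^{*}\quad(i\ge2).
\label{eq:hull}
\end{equation}

\subsection{Proof of Theorem \ref{thm:known}}

Here $D_i=D^{*}$, so \eqref{eq:hull} gives
\[
\sum_{i=1}^N\frac{\delta_i^2}{D_i}\le\frac{D^2}{D^{*}}+\sum_{i=2}^N\delta_i\le\frac{D^2}{D^{*}}+ND^{*}.
\]
Substitute this in \eqref{eq:sum}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:unknown}}

The estimate is raised only when $D_i<\delta_i\le D^{*}$, so $D_i\le\zeta D^{*}$ for all $i$. A task $i\ge2$ that does not raise it has $\delta_i^2/D_i\le\delta_i$. The tasks that do raise it have distinct values $D_i=\epsilon\zeta^k$. Hence
\begin{align*}
\sum_{i=1}^N\frac{\delta_i^2}{D_i}
&\le\frac{D^2}{\epsilon}+\sum_{k\ge0}\frac{(D^{*})^2}{\epsilon\zeta^k}+\sum_{i=2}^N\delta_i\\
&\le\frac{(2+\log T)D^2}{\epsilon}+ND^{*},
\end{align*}
because $\sum_{k\ge0}\zeta^{-k}=1+\log T$ and $D^{*}\le D$. Substitute both bounds in \eqref{eq:sum}. \hfill$\blacksquare$

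\begin{remark}[Dependence on the variance]
The proofs are complete without $\overline{D}$, but it is easily restored. Expanding the squares gives the identity of \cite{welford},
\[
\tfrac{i-1}{i}\delta_i^2=\norm{M^\star_i}^2+(i-1)\norm{\Mm_i}^2-i\norm{\Mm_{i+1}}^2,
\]
whose right side sums over $1\le i\le N$ to $N\overline{D}^2$. Since $\sum_{i=2}^N\frac{i}{i-1}\le N+\log N$, the Cauchy--Schwarz inequality gives $\sum_{i=2}^N\delta_i\le\overline{D}(N+\frac12\log N)$. So in both theorems the term $D^{*}/2$ may be replaced by
\[
\frac{\overline{D}}{2}+\frac{\overline{D}\log N}{4N}.
\]
Moreover, \eqref{eq:sum} holds for any positive tuning constant $\Gt$, with $\theta=\Gamma^2/\Gt^2$. Tuning with $\Gamma$ itself gives $\theta=1$, and yields \eqref{eq:original} with $\Gamma=\Theta(\log T)$ in place of $\Gt=\Theta(\log^3T)$.
\end{remark}

\section{Conclusion}

In this paper, we derived the meta-regret guarantees of \cite{mkk} from one comparison of trajectories, the gradient descent inequality and a geometric series. The proofs of the two theorems use the meta-initialization only through \eqref{eq:hull}. They therefore apply to every rule that starts each task after the first in the convex hull of the earlier optima, including the rule that reuses the most recent one.

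\appendix[Necessity of the Three Conventions]

These examples justify our reading of the statements in \cite{mkk}. They are not used in the proofs. In each, $n=m=1$, $B_i=0$, $K=0$, $\kappa=\kappa_w=1$, $\gamma=1/2$, and
\[
c_{i,t}(x,u)=(u-\sigma_ix)^2,\qquad\sigma_i\in\{-1,1\}.
\]
Assumption \ref{ass:cost} holds with $\beta=G=4$. For $|A_i|\le1/2$, the policy $u=\sigma_ix$ is strongly stable and has zero cost, so the regret equals the learner's cost.

\textit{Example 1 (the normalization).} Let $\kappa_B=1$, $A_i=1/2$, $\sigma_i=1$, and $w_{i,t}=1$ for $t\ge1$. Every parameter in $\cM$ gives $|u_t|\le1$, while $x_t\ge3/2$ for $t\ge3$. So every task has regret at least $(T-2)/4$.

\textit{Example 2 (the additive term).} Let $\kappa_B=4$, $A_i=1/2$, $\sigma_i=1$ and $T\ge H+2$, and let the disturbances be $1,0,0,\dots$. Then $u_{H+2}=0$ and $x_{H+2}=2^{-H}$, so $\Rm\ge4^{-H}$. The tasks are identical, so $\overline{D}=0$ and $D^{*}$ can be taken arbitrarily small. Without an additive term, the bound for M-OC-1 would tend to zero as $N\to\infty$ and then $D^{*}\to0$.

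\textit{Example 3 (the factor $\log T$).} Let $\kappa_B=4$, $A_i=0$ and $\sigma_i=(-1)^i$. Let $w_{i,t}=1$ if $t$ is a positive multiple of $H$, and $w_{i,t}=0$ otherwise. Run M-OC-2 with $\epsilon=1/50$ and $N=\lfloor\log T\rfloor$, and let $T\to\infty$.

At $J=\lfloor(T-1)/H\rfloor$ of the time steps, $g_{i,t}(M)=(M^{[1]}-\sigma_i)^2$, and the learner pays this cost. At the other steps, $g_{i,t}(M)$ is either $0$ or $(M^{[k]})^2$ for some $k\ge2$. Thus $M^\star_i=[\sigma_i,0,\dots,0]$, and we may take $D^{*}=2$.

The error $|M^{[1]}-\sigma_i|$ is at least $1$ at the start of each task, and it is multiplied by $1-2\eta_i$ at each of the $J$ steps. Since $\epsilon\le D_i\le\epsilon\zeta^N\le3\epsilon$, we have $\eta_i\to0$ and $\eta_iJ\to\infty$ uniformly in $i$. Hence, for large $T$,
\[
R^i_T\ge\sum_{j=0}^{J-1}(1-2\eta_i)^{2j}\ge\frac{1-o_T(1)}{4\eta_i}\ge4\,\Gt\sqrt{T}.
\]
If the constant in $\cO(\cdot)$ were independent of $T$, the coefficient in \eqref{eq:original} would be at most $3+o_T(1)$, a contradiction. For the same reason, $\log T$ in \eqref{eq:main} cannot be replaced by $o(\log T)$.

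\end{document}
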